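# The Price of Committing to an Action List in Geometric Sleeping Experts Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the full-information sleeping experts problem with stochastic availability and adversarial rewards, when each of the $n$ actions consists of $m$ out of $d$ components and earns their average reward. An algorithm that looks at the available set before choosing can guarantee regret $\mathcal O(\sqrt{T\log d})$. The algorithms of Kanade, McMahan and Bryan (2009) amount to fixing a ranking, or *action list*, in advance and playing its first available entry. We determine what this commitment costs.

Our lower bounds are for routing problems with $m$ large, $d\ge m^5$, $\log n=\Theta(m\log d)$, and an unknown distribution over arbitrary sets of routes. Every list algorithm has regret $\Omega(\min\{T,\log n\})$, even if it may use any permutation and sees all earlier available sets. Lists that depend only on time and cumulative rewards have regret $\Omega(\min\{T,\sqrt{T\log n}\})$.

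We also give a computationally inefficient list algorithm with regret $\mathcal O(\log n+\log (2m)\sqrt{T\log d})$, which settles the minimax regret of lists on these problems up to a factor $\mathcal O(\log m)$. More generally, for any closed class of reward vectors that is invariant under $r\mapsto\mathbf 1-r$, commitment costs at most a factor $\mathcal O(\log^{3/2}(2T))$ and an additive $\mathcal O(\log n)$.

## 1 Introduction

When actions are sometimes unavailable, a standard benchmark is the best action list in hindsight (Kleinberg et al., 2008). Kanade et al. (2009) showed how to compete with it when rewards are adversarial and the available set is drawn from a fixed distribution. Their full-information algorithms, SFPL and EWSA, can themselves be run by playing lists. Each sorts the actions by perturbed cumulative reward, and needs to know neither the available set nor its distribution. For $n$ unrelated actions this loses nothing, since EWSA has the optimal regret $\mathcal O(\sqrt{T\log n})$.

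Kanade et al. propose extending their work to the geometric setting, where rewards are linear in the actions. There $\sqrt{T\log n}$ is no longer the optimal rate, although the best policy in hindsight is still a list. We ask how far the bound of EWSA can be improved by an algorithm that plays lists.

No change of perturbation improves it by more than a constant factor. Lists that remember more than cumulative rewards do much better: they nearly attain the optimal rate, apart from an additive $\log n$. Our main lower bound shows that no list algorithm avoids this term. A list algorithm can therefore suffer linear regret over a horizon on which an algorithm that looks first has average regret $\mathcal O(1/\sqrt m)$.

**Notation and Formal Model:** There is a set $\mathcal A$ of $n\ge2$ actions, a known horizon $T$, and an unknown distribution $\Pr_{\rm avail}$ on nonempty subsets of $\mathcal A$. For a list (permutation) $\sigma$, let $\sigma(A)$ be the first entry of $\sigma$ that lies in $A$. Let $\mathrm{sort}(v)$ list the actions in decreasing order of $v$. Round $t$ has two steps.

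**Step 1:** The adversary chooses rewards $r^t\in[0,1]^n$, possibly as a function of earlier rounds. A set $\mathcal A^t$ is then drawn from $\Pr_{\rm avail}$, independently of everything so far.

**Step 2:** The algorithm plays some $a^t\in\mathcal A^t$ and earns $r^t[a^t]$. At the end of the round it knows both $r^t$ and $\mathcal A^t$.

Write $R^t=r^1+\dots+r^{t-1}$. The list $\mathrm{sort}(R^{T+1})$ picks the best action in hindsight from every set. The regret against the best list, as defined by Kanade et al., is therefore

$$\Re(\mathrm{Alg})=\sum_{A}\Pr_{\rm avail}(A)\max_{a\in A}R^{T+1}[a]-\sum_{t=1}^T r^t[a^t].\tag{1}$$

In the *geometric setting*, each action is a set of $m$ out of $d$ components. For a vector $v$ indexed by components, put $v[a]=\frac1m\sum_{e\in a}v[e]$. The adversary chooses, and the algorithm observes, component rewards $r^t\in[0,1]^d$.

Our lower bounds use the *routing problem* $\mathcal A=[w]^m$. A route crosses $m$ stages and takes one of $w$ parallel edges in each, so $d=mw$ and $n=w^m$. Any nonempty set of routes may be the available set.

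We distinguish three kinds of algorithm.

**Unrestricted algorithms** see $\mathcal A^t$ before choosing $a^t$.

**List algorithms** choose a list $\sigma^t$ and play $\sigma^t(\mathcal A^t)$. The list may be any function of earlier rewards, earlier available sets and private random bits.

**Cumulative list algorithms** are list algorithms in which $\sigma^t$ is a function of $t$, $R^t$ and the random bits only. These include follow-the-perturbed-leader with any perturbation law fixed in advance, whether on components or on actions. EWSA is the case of independent Gumbel perturbations on actions.

Our lower bounds use oblivious adversaries, and our upper bounds allow adaptive ones.

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| Unrestricted | $\sqrt{T\log d}$ (standard) | $\sqrt{T\log d}$ (from Koolen et al., 2010) |
| List | $\log n+\sqrt{T\log d}$ (Corollary 1) | $\log n+\log m\sqrt{T\log d}$ (Theorem 3) |
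| Cumulative list | $\sqrt{T\log n}$ (Theorem 2) | $\sqrt{T\log n}$ (Kanade et al., 2009) |

Table 1: Minimax regret for the routing problem, up to constants, when $m$ is large, $d\ge m^5$ and $T\ge\ln n$. Here $\log n=\Theta(m\log d)$.

**Related Work:** On a fixed action set, entropic mirror descent has regret $\mathcal O(\sqrt{T\log d})$ in our normalization (Koolen et al., 2010; Audibert et al., 2014). An unrestricted algorithm inherits this bound by rerunning mirror descent from the start on $\mathrm{conv}(\mathcal A^t)$ in each round.

Lists attain the same bound if $\Pr_{\rm avail}$ is known. Identify actions with their indicator vectors, and let $K=\sum_A\Pr_{\rm avail}(A)\,\mathrm{conv}(A)$. By the sorting argument of Kanade et al. (2009, Lemma 1), each linear function is maximized over $K$ at a point $\mathbb E[\sigma(\mathcal A^t)]$. So every mirror descent iterate in $K$ is the mean action of a random list. Our lower bounds thus measure the cost of not knowing this embedding.

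The closest earlier work is by Neu and Valko (2014), who study the geometric setting with arbitrary random sets of available actions. They show that follow-the-perturbed-leader (Kalai and Vempala, 2005) has regret $\mathcal O(\sqrt{mT\log d})$, the same bound as on a fixed set (Neu and Bartók, 2016). Theorem 2 shows that this rate is tight for all cumulative lists, and Theorem 3 improves on it using other lists. Audibert et al. (2014) had shown that exponential weights in particular can lose a factor $\sqrt m$.

Lower bounds are also known for learners that use an optimization oracle. Hazan and Koren (2016) bound their running time. Weibel et al. (2026), Sinha (2026) and Aggarwal (2026) bound their regret on Euclidean sets that are accessible only through linear optimization. A list need not come from a linear function, and our learner sees all past sets in full. We know of no published matching bounds for this model. Earlier ideas used in our proofs are credited where they appear.

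**A Motivating Example** Suppose a page displays a slate of $m$ ads. A learning system ranks the slates and sends the ranking to a server. When a request arrives, the server shows the first slate that passes its eligibility checks. These checks may concern the slate as a whole, such as its layout or a conflict between advertisers. The learner can study the logs afterwards, but cannot take part in the request. Our results describe the worst-case cost of this division of labor when all ad rewards are observed.

## 2 Constructions and Analysis

Exponential weights favors an option that has many near-duplicates, an effect noted by Debreu (1960) for Luce's choice model. We construct a random set on which *every* list favors the most heavily duplicated cluster. The adversary then spoils the clusters one at a time, largest first.

Simply duplicating routes does not achieve this. A cluster can be spoiled only if its routes mostly use a limited pool of edges, and a list could then single out a small cluster by giving priority to one such edge. We prevent this by surrounding each route with a Hamming ball of geometrically distributed radius. One edge of a center then changes the chance that its ball meets a given set by at most a factor $q$.

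Throughout this section, $w\ge m^4$ and $m\ge m_0$, where $m_0$ is a sufficiently large absolute constant. Put

$$q=\lfloor w^{1/8}\rfloor,\qquad b=32qm,\qquad M=\min\Big\{T,\ \Big\lfloor \frac{m\log_2q}{16}\Big\rfloor-1\Big\}.$$

For $m_0$ large enough,

$$M\ge\min\Big\{T,\frac{\ln n}{128}\Big\},\qquad 256^{M+1}\le q^{m/2},\qquad 8M^2b\le \frac w{16}.\tag{2}$$

The last inequality holds because $8M^2b\le m^3q\log_2^2q\le w^{7/8}\log_2^2w$.

**The Random Set:** For $k=1,\dots,M$, build *cluster* $k$ as follows. All draws are independent.

1. For each stage, draw a *pool* of $b$ uniformly random edges of that stage, with replacement.
2. Draw $N_k=256^{M+1-k}$ *centers*. A center is a route that uses a uniformly random entry of the pool in each stage.
3. For each center, draw a radius $\rho$ with $\Pr[\rho\ge s]=q^{-s}$ for $s=0,1,2,\dots$. Its *ball* is the set of routes that differ from it in at most $\rho$ stages.

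Finally, draw one uniformly random route $a^\circ$. Let $A$ consist of $a^\circ$ and all the balls of all the clusters. Let $\chi_k\in\{0,1\}^d$ indicate the edges that occur in a pool of one of the clusters $1,\dots,k$.

Each center, taken alone, is a uniform route $z$. So each ball meets a fixed set $L\subseteq\mathcal A$ with probability

$$h(L)=\mathbb E_z\big[q^{-\mathrm{dist}(z,L)}\big],$$

where dist is Hamming distance and $h(\emptyset)=0$. Our first lemma says that sharing pools creates little correlation between such events, whatever $L$ is.

**Lemma 1.** *For every fixed $L\subseteq\mathcal A$, two different balls of one cluster both meet $L$ with probability at most $\frac{17}{16}h(L)^2$.*

*Proof.* Assume $L\ne\emptyset$. Let $z,z'$ be the two centers, and let $S$ be the set of stages in which they chose the same position in the pool. Each stage belongs to $S$ independently with probability $1/b$.

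Given $S$, we can generate the pair from independent uniform routes $z,z''$, by letting $z'$ agree with $z$ on $S$ and with $z''$ elsewhere. Then $\mathrm{dist}(z',L)\ge\mathrm{dist}(z'',L)-|S|$. The radii are independent, so the probability in question is

$$\mathbb E\big[q^{-\mathrm{dist}(z,L)}q^{-\mathrm{dist}(z',L)}\big]\le h(L)^2\,\mathbb E\big[q^{|S|}\big]=h(L)^2\Big(1+\frac{q-1}b\Big)^m\le e^{1/32}h(L)^2.$$

Finally, $e^{1/32}\le17/16$. □

**Lemma 2.** *Let $1\le k\le M$, and let $\sigma$ be a random list that is independent of the collection of draws defining clusters $k,\dots,M$ and $a^\circ$. Then $\mathbb E\big[\chi_k[\sigma(A)]\big]\ge3/8$.*

*Proof.* Condition on $\sigma$. Let $L$ be its shortest prefix with $h(L)\ge16/N_k$. This exists since $h(\mathcal A)=1$. Let $L^-$ be $L$ without its last entry, so that $h(L^-)<16/N_k$.

Let $Y$ count the balls of cluster $k$ that meet $L$, and let $\mu=\mathbb E[Y]\ge16$. By Lemma 1,

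$$\mathbb E[Y^2]\le\mu+\tfrac{17}{16}\mu^2\le\tfrac98\mu^2.$$

The Cauchy–Schwarz inequality gives $\Pr[Y>0]\ge8/9$.

The later clusters and $a^\circ$ contribute $1+\sum_{j>k}N_j\le N_k/255$ sets to $A$. Each meets $L^-$ with probability at most $h(L^-)$. So with probability at least $8/9-16/255>4/5$, cluster $k$ meets $L$ and none of these later sets meets $L^-$.

On this event $\sigma(A)$ lies in one of the clusters $1,\dots,k$. This is immediate if $\sigma(A)\in L^-$. Otherwise $A$ misses $L^-$, so the last entry of $L$ belongs to cluster $k$ and equals $\sigma(A)$.

Now remove the conditioning. There are at most $2\cdot256^M$ balls. By (2), the probability that any radius exceeds $m/2$ is at most $2\cdot256^Mq^{-m/2}\le1/128$. Hence, with probability at least $4/5-1/128>3/4$, the route $\sigma(A)$ shares at least half its edges with a center from clusters $1,\dots,k$. In that case $\chi_k[\sigma(A)]\ge1/2$. □

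Seeing $A$ once could reveal its clusters. To make past sets uninformative, we let $\Pr_{\rm avail}$ choose among many independent copies.

**Theorem 1.** *Consider the routing problem with $m\ge m_0$ and $w\ge m^4$. For every $T$ and every list algorithm, there are a distribution $\Pr_{\rm avail}$ and a fixed reward sequence such that*

$$\mathbb E[\Re(\mathrm{Alg})]\ge\tfrac1{512}\min\{T,\ln n\}.$$

*Proof.* Draw $G=8M$ independent copies $A_1,\dots,A_G$ of the random set, with distinguished routes $a_1^\circ,\dots,a_G^\circ$. Let $\mathcal A^t=A_{g_t}$, where the $g_t$ are independent and uniform in $[G]$.

In round $t\le M$, an edge has reward $0$ if it occurs in a pool of one of the clusters $1,\dots,t$ of any copy. All other edges have reward $1$. After round $M$, every edge has reward $1$. Once the copies are drawn, we have a fixed distribution and a fixed reward sequence. It suffices to bound the regret on average over the copies.

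Fix $t\le M$ and condition on $g_1,\dots,g_t$. With probability at least $7/8$, the index $g=g_t$ has not appeared before. In that case $\sigma^t$ is determined by the random bits of the algorithm, the copies other than $g$, and the pools of clusters $1,\dots,t-1$ of copy $g$. Lemma 2 then applies to copy $g$ with $k=t$, and so

$$\mathbb E\big[r^t[a^t]\big]\le1-\frac78\cdot\frac38=1-\frac{21}{64}.$$

Each stage has at most $GMb\le w/16$ edges of reward $0$, and each $a_g^\circ$ is uniform and independent of all pools. Thus $\mathbb E[r^t[a_g^\circ]]\ge15/16$ for every $g$. Comparing with $a_g^\circ\in A_g$ in (1), the expected regret is at least $(21/64-4/64)M\ge M/4$. Now apply (2). □

**Cumulative Lists:** A cumulative list algorithm can be made to pay for the same cluster many times. Whenever the adversary undoes its recent rewards, the algorithm forgets where that cluster is.

**Theorem 2.** *Consider the routing problem with $m\ge m_0$ and $w\ge m^4$. For every $T$ and every cumulative list algorithm, there are a distribution $\Pr_{\rm avail}$, supported on a single set, and a fixed reward sequence such that*

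$$\mathbb E[\Re(\mathrm{Alg})]\ge\tfrac1{300}\min\{T,\sqrt{T\ln n}\}.$$

*Proof.* Draw one random set $A$ and make it available in every round. Let $s=\lfloor\sqrt{T/M}\rfloor\ge1$.

The rewards come in phases $k=1,\dots,M$, driven by a walk $X$ that is independent of $A$ and of the algorithm. Each phase starts at $X=0$ and ends when $X=s$. From $0$ the walk makes a *forced* step $+1$. From any other position it steps $\pm1$ with equal probability. If round $t$ is in phase $k$ and has step $\xi_t$, put

$$r^t=\tfrac12\mathbf 1-\tfrac12\xi_t\chi_k.$$

If all phases end before time $T$, use $r^t=\frac12\mathbf 1$ in the remaining rounds.

A round of phase $k$ contributes $\frac12\xi_t(\chi_k[a^t]-\chi_k[a^\circ])$ to the regret against $a^\circ$. For an unforced step this has mean zero. Given that round $t$ is a forced step of phase $k$,

$$R^t=\tfrac{t-1}2\mathbf 1-\tfrac s2(\chi_1+\dots+\chi_{k-1}).$$

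So Lemma 2 applies to $\sigma^t$. Also $\mathbb E[\chi_k[a^\circ]]\le Mb/w\le1/16$. A forced step therefore contributes at least $\frac12(\frac38-\frac1{16})=\frac5{32}$ in expectation.

It remains to count the forced steps. With $p$ phases completed, define $\Pi=ps+X$ and $\Psi=ps^2+X^2$, where $X$ is reset to $0$ at the end of each phase. Then $\Psi\le s\Pi$. In conditional expectation, every step raises $\Psi$ by one. A forced step raises $\Pi$ by one, and an unforced step leaves it unchanged in conditional expectation. So the expected number of forced steps is $\mathbb E[\Pi_T]\ge\mathbb E[\Psi_T]/s$.

If all phases end by time $T$ with probability at least $1/2$, then $\mathbb E[\Psi_T]\ge Ms^2/2$. Otherwise the expected number of steps is at least $T/2\ge Ms^2/2$, which gives the same bound. The expected regret is thus at least

$$\frac5{32}\cdot\frac{Ms}2\ge\frac5{128}\sqrt{MT}.$$

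Fix an outcome of $A$ and the walk that attains this average, and apply (2). □

## 3 Algorithms and Analysis

We now show that the additive term in Theorem 1 has the right order. The algorithm groups actions by their reward histories, at several levels of precision. It perturbs coarse groups heavily and individual actions only slightly.

A *forecaster* $y$ outputs in each round a number $y^t\in[0,1]$ that depends only on $r^1,\dots,r^t$. It may use the current reward vector, because its role is to describe an action's rewards after they occur.

Fix finite classes of forecasters $\mathcal Y_0,\dots,\mathcal Y_J$ with $|\mathcal Y_0|=1$, and temperatures $\tau_j=2^{-j}\tau_0$ with $\tau_J\ge16$. Form a tree whose nodes at depth $j\le J$ are the tuples $(y_0,\dots,y_j)\in\mathcal Y_0\times\dots\times\mathcal Y_j$. Its leaves, at depth $J+1$, are the tuples $(y_0,\dots,y_J,a)$ with $a\in\mathcal A$. Figure 1 gives the algorithm, which never uses the available sets to form its lists. A standard Gumbel variable $\Gamma$ has $\Pr[\Gamma\le x]=\exp(-e^{-x})$.

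> Give every leaf the score $0$. For $t=1,\dots,T$:
>
> 1. Draw fresh independent perturbations: $\tau_J\Gamma$ at each leaf, and $-\tau_j\ln(2N^2)$ at each node of depth $j\in\{1,\dots,J\}$, where $N$ is standard normal.
> 2. Give each leaf a value equal to its score plus all perturbations on its path from the root.
> 3. Let $u[a]$ be the largest value of a leaf ending in $a$, and commit to $\sigma^t=\mathrm{sort}(u)$.
> 4. Play $\sigma^t(\mathcal A^t)$ and observe $r^t$.
> 5. To the score of each leaf $(y_0,\dots,y_J,a)$, add $\ r^t[a]-\sum_{j=0}^J\frac4{\tau_j}(r^t[a]-y_j^t)^2$.

Figure 1: Algorithm NSFPL (Nested SFPL).

The choice rule is the nested logit of McFadden (1978), written with the perturbations of Cardell (1997). Melo (2021) and Martin et al. (2022) use such rules for online learning, and Cesa-Bianchi et al. (2017) use exponential weights on a chaining tree. The quadratic penalty follows Cesa-Bianchi et al. (2007) and Hazan and Kale (2010). In NSFPL every action appears in every group, and the penalties decide over time where it belongs. The groups therefore need not be known in advance.

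Fix a nonempty set $A$ and delete the leaves whose action is not in $A$. For a remaining leaf, let $W^t$ be its score at the start of round $t$. For a node $\nu$ at depth $j\le J$, define

$$W^t(\nu)=\tau_j\ln\sum_{c\text{ child of }\nu}\exp\big(W^t(c)/\tau_j\big).$$

The *descent* from a node is the random path to a leaf that moves from a node $\nu$ of depth $j$ to its child $c$ with probability $\exp((W^t(c)-W^t(\nu))/\tau_j)$. The next lemma is the known representation of the nested logit. A proof is in Appendix A.

**Lemma 3.** *Given the earlier rewards, $\sigma^t(A)$ has the same law as the action reached by the descent from the root.*

**Lemma 4.** *For every reward sequence, every set $A$, every $a\in A$ and all $y_j\in\mathcal Y_j$,*

$$\sum_{t=1}^T\Big(r^t[a]-\mathbb E\big[r^t[\sigma^t(A)]\big]\Big)\le\tau_J\ln n+\sum_{j=1}^J\tau_{j-1}\ln|\mathcal Y_j|+\sum_{j=0}^J\frac4{\tau_j}\sum_{t=1}^T(r^t[a]-y_j^t)^2.$$

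*Proof.* Fix a round $t$, and write $\Delta(\nu)=W^{t+1}(\nu)-W^t(\nu)$. Let $\mathbb E_\nu$ denote expectation over the round-$t$ descent from $\nu$, and let $v$ be the round-$t$ reward of the action reached. Along a path with forecasters $y_0,y_1,\dots$, define $f_{-1}(x)=x$ and

$$f_j(x)=x-\sum_{i=0}^j\frac4{\tau_i}(x-y_i^t)^2.$$

The function $f_j$ is determined by the node at depth $j$. It is $2$-Lipschitz on $[0,1]$, since $\sum_i8/\tau_i\le16/\tau_J\le1$. We claim that every node $\nu$ at depth $j$ satisfies

$$\Delta(\nu)\le\mathbb E_\nu[f_{j-1}(v)].\tag{3}$$

At a leaf this is the update rule. Suppose (3) holds for the children of a node $\nu$ at depth $j\le J$. The definition of $W$, followed by (3) for the children and Jensen's inequality, gives

$$e^{\Delta(\nu)/\tau_j}=\mathbb E_\nu\big[e^{\Delta(c)/\tau_j}\big]\le\mathbb E_\nu\big[e^{f_j(v)/\tau_j}\big],\tag{4}$$

where $c$ is the first step of the descent.

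Put $z=(f_{j-1}(v)-f_{j-1}(y_j^t))/\tau_j$. The Lipschitz bound gives $|z|\le2|v-y_j^t|/\tau_j\le1/8$. Consequently

$$\frac{f_j(v)}{\tau_j}=\frac{f_{j-1}(y_j^t)}{\tau_j}+z-\frac{4(v-y_j^t)^2}{\tau_j^2}\le\frac{f_{j-1}(y_j^t)}{\tau_j}+z-z^2.$$

Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, inequality (4) yields

$$\Delta(\nu)\le f_{j-1}(y_j^t)+\tau_j\ln\big(1+\mathbb E_\nu[z]\big)\le f_{j-1}(y_j^t)+\tau_j\mathbb E_\nu[z]=\mathbb E_\nu[f_{j-1}(v)].$$

This proves (3).

Apply (3) at the root, use Lemma 3, and sum over rounds:

$$\sum_t\mathbb E\big[r^t[\sigma^t(A)]\big]\ge W^{T+1}(\mathrm{root})-W^1(\mathrm{root}).$$

The first term on the right is at least the final score of the leaf named in the statement. The second equals $\tau_J\ln|A|+\sum_{j=1}^J\tau_{j-1}\ln|\mathcal Y_j|$. Rearranging completes the proof. □

Suppose the forecasters can always be chosen so that the right side of Lemma 4 is at most $B$. Then $\mathbb E[\Re(\mathsf{NSFPL})]\le B$ for every $\Pr_{\rm avail}$ and every adaptive adversary. Indeed, given the past and $r^t$, both $\mathcal A^t$ and the perturbations are fresh. We may therefore apply the lemma to the realized rewards, average over $A\sim\Pr_{\rm avail}$, and take expectations.

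**Theorem 3.** *In the geometric setting, for all $m$, $d$ and $T$, there are parameters with which*

$$\mathbb E[\Re(\mathsf{NSFPL})]\le32\ln n+3(1+\log_2m)\sqrt{T\ln d}$$

*for every availability distribution and every adaptive adversary.*

*Proof.* We use Maurey's sampling argument (Pisier, 1981). Let $\mathcal Y_0$ contain the constant $1/2$. For $j\ge1$, let $\mathcal Y_j$ contain one forecaster for each sequence of $2^j$ components, which outputs their average reward. Then $\ln|\mathcal Y_j|=2^j\ln d$.

Fix the rewards and an action $a$. If the $2^j$ components are drawn independently and uniformly from $a$, then $y_j^t$ has mean $r^t[a]$ and variance at most $2^{-j}/4$. So some $y_j\in\mathcal Y_j$ has total squared error at most $2^{-j}T/4$. The same holds for $j=0$. Lemma 4 bounds the regret by

$$\tau_J\ln n+2J\tau_0\ln d+(J+1)T/\tau_0.\tag{5}$$

If $T<256\ln d$, take $J=0$ and $\tau_0=16$. Then (5) is at most $16\ln n+\sqrt{T\ln d}$.

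Otherwise take $\tau_0=\sqrt{T/\ln d}$ and $J=\lfloor\log_2\min\{m,\tau_0/16\}\rfloor$. Then $16\le\tau_J\le\max\{2\tau_0/m,32\}$. Since $\ln n\le m\ln d$, we have $\tau_J\ln n\le2\tau_0\ln d+32\ln n$. Thus (5) is at most $32\ln n+3(J+1)\sqrt{T\ln d}$. □

Theorems 1 and 3, with the standard lower bound for experts, give the following. The details are in Appendix A.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for the routing problem with $m\ge m_0$ and $w\ge m^4$ and for every $T$, the minimax expected regret of list algorithms lies between*

$$c\min\{T,\ \ln n+\sqrt{T\ln d}\}\quad\text{and}\quad C\min\{T,\ \ln n+\ln m\sqrt{T\ln d}\}.$$

*In particular, it is $\Theta(\min\{T,\ln n\})$ when $T\le(m/\ln m)^2\ln d$.*

**General Reward Classes:** Linear structure is not needed for a bound of this form. Let the rewards come from a known closed set $\mathcal R\subseteq[0,1]^n$ that is *symmetric*, meaning that $r\in\mathcal R$ implies $\mathbf 1-r\in\mathcal R$.

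Let $V_k$ be the minimax regret over $k$ rounds when all actions are always available. That is, $V_k$ is the least worst-case value of $\max_a\sum_t(r^t[a]-p^t\cdot r^t)$ over strategies that map past rewards to distributions $p^t$. It is attained, by backward induction and compactness of the simplex. We need a standard comparison between horizons, proved in Appendix A.

**Lemma 5.** *If $\mathcal R$ is closed and symmetric and $1\le k\le T$, then $V_k\le4V_T\sqrt{k/T}$.*

**Theorem 4.** *For every closed symmetric $\mathcal R\subseteq[0,1]^n$ and every $T$, there are parameters with which*

$$\mathbb E[\Re(\mathsf{NSFPL})]\le17\ln n+70(1+\log_2T)\sqrt{\ln(2T+1)}\;V_T$$

*for every availability distribution and every adaptive adversary with rewards in $\mathcal R$.*

*Proof.* Put $\Lambda=\ln(2T+1)>1$. Let $J\ge0$ be the least integer with $16\cdot2^J\ge V_T/\sqrt\Lambda$, and set $\tau_0=16\cdot2^J$. If $J\ge1$, then $\tau_0<2V_T/\sqrt\Lambda$. Since $V_T\le T$, we always have $2^J\le T$.

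Following Ben-David et al. (2009), we index forecasters by the rounds in which a base algorithm is corrected. Fix $j\le J$ and let $k=2^j$. The class $\mathcal Y_j$ has one forecaster for each $\delta\in\{-1,0,1\}^T$ with fewer than $k$ nonzero entries. Thus $|\mathcal Y_0|=1$ and $\ln|\mathcal Y_j|\le2^j\Lambda$.

This forecaster runs a copy of an optimal $k$-round strategy. In round $t$ it outputs $p\cdot r^t$, where $p$ is the current distribution of the copy. It then feeds the copy $r^t$ if $\delta_t=1$, feeds it $\mathbf 1-r^t$ if $\delta_t=-1$, and feeds it nothing otherwise.

Given the rewards and an action $a$, define $\delta$ round by round. Let $\delta_t$ be the sign of $r^t[a]-p\cdot r^t$ when this difference exceeds $V_k/k$ in absolute value, and $0$ otherwise. Each vector fed to the copy adds more than $V_k/k$ to its regret against $a$. So fewer than $k$ vectors are fed, and $\delta$ indexes some $y_j\in\mathcal Y_j$. By Lemma 5,

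$$\sum_t(r^t[a]-y_j^t)^2\le T(V_k/k)^2+k\le16V_T^2\,2^{-j}+2^j.$$

Using $\tau_j\ge16$ for the terms $2^j$, Lemma 4 bounds the regret by

$$16\ln n+2J\tau_0\Lambda+\frac{64(J+1)V_T^2}{\tau_0}+2^{J-1}.$$

The second term is at most $4J\sqrt\Lambda\,V_T$, and the third is at most $64(J+1)\sqrt\Lambda\,V_T$. The last is at most $1/2+V_T/16$. The result follows from $1/2\le\ln n$ and $J\le\log_2T$. □

The additive term cannot be replaced by $o(\log n)$ for all classes. The rewards of the routing problem form a closed symmetric class. With $w=m^4$ and $T=\lceil\ln n\rceil$, the second term of Theorem 4 is $\mathcal O(\sqrt m\log^{5/2}m)=o(\log n)$, while Theorem 1 forces regret $\Omega(\log n)$.

## 4 Conclusions

On the routing problems studied here, the $\sqrt{T\log n}$ bound of Kanade et al. is optimal among all lists built from cumulative rewards. General lists reduce the dependence on the number of actions to an additive $\log n$, and no list algorithm reduces it further.

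Several questions remain open. The bounds of Corollary 1 differ by a factor $\log m$ at long horizons. NSFPL maintains a tree that can be exponentially large in $m$, and we do not know how to implement it efficiently. Our lower bounds need $d\ge m^5$ and use arbitrary sets of routes, so they do not cover availability caused only by edge failures. It would also be interesting to determine the price of commitment when only the rewards of the chosen components are observed.

## A Omitted Proofs

Two of these proofs use Khintchine's inequality: a sum $S$ of $L$ independent fair signs has $\mathbb E|S|\ge\sqrt{L/2}$.

**Lemma 3.** *Given the earlier rewards, $\sigma^t(A)$ has the same law as the action reached by the descent from the root.*

*Proof.* We use two classical facts. First, for independent standard Gumbel variables $\Gamma_c$, the maximum of $x_c+\tau\Gamma_c$ has the law of $\tau\ln\sum_ce^{x_c/\tau}+\tau\Gamma$. It is independent of the maximizing index, which equals $c$ with probability proportional to $e^{x_c/\tau}$.

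Second, $S=1/(2N^2)$ satisfies $\mathbb E[e^{-xS}]=e^{-\sqrt x}$ for $x\ge0$. Hence, for independent $\Gamma$ and $S$,

$$\Pr[\tau\Gamma+\tau\ln S\le x]=\mathbb E\big[\exp(-Se^{-x/\tau})\big]=\exp(-e^{-x/(2\tau)}).$$

So $\tau\Gamma+\tau\ln S$ has the law of $2\tau\Gamma$.

Work in the tree restricted to $A$. For each leaf below a node $\nu$, add to its score the perturbations from that leaf up to and including $\nu$. Let $U(\nu)$ be the largest total, and let $\lambda(\nu)$ be the leaf attaining it. Ties have probability zero. We show by induction from the leaves that, at depth $j\ge1$:

- $U(\nu)$ has the law of $W^t(\nu)+\tau_{j-1}\Gamma$;
- $\lambda(\nu)$ has the law of the endpoint of the descent from $\nu$;
- $U(\nu)$ and $\lambda(\nu)$ are independent.

This is immediate at a leaf. Let $\nu$ have depth $j\le J$, and assume the claims for its children $c$. Their subtrees use separate perturbations, so the variables $U(c)$ and $\lambda(c)$ are all mutually independent.

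By the first fact, the maximizing child $c^*$ is distributed as one step of the descent. It is independent of $\max_cU(c)$, which has the law of $W^t(\nu)+\tau_j\Gamma$. Thus $\lambda(\nu)=\lambda(c^*)$ has the required law and is independent of this maximum.

If $j\ge1$, we obtain $U(\nu)$ by adding the independent perturbation $\tau_j\ln S$. The second fact and $\tau_{j-1}=2\tau_j$ complete the induction. At the root, the same argument gives the law of $\lambda(\mathrm{root})$, whose action is $\sigma^t(A)$. □

**Corollary 1.** *For the routing problem with $m\ge m_0$ and $w\ge m^4$, the minimax expected regret of list algorithms is $\Omega(\min\{T,\ln n+\sqrt{T\ln d}\})$ and $\mathcal O(\min\{T,\ln n+\ln m\sqrt{T\ln d}\})$. It is $\Theta(\min\{T,\ln n\})$ when $T\le(m/\ln m)^2\ln d$.*

*Proof.* The upper bound follows from Theorem 3 and $\Re\le T$. By Theorem 1, the lower bound only requires regret $\Omega(\sqrt{T\ln d})$ when $T\ge\ln n$. We recall the standard argument.

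Make all routes available, and let $k=\lfloor\log_2w\rfloor\le T$. In each stage, label $2^k$ edges by the vectors $e\in\{\pm1\}^k$. Form $k$ blocks of $\lfloor T/k\rfloor$ rounds. In each round of block $i$, draw a fair sign $\xi$ and give the edges labelled $e$ the reward $(1+\xi e_i)/2$. All other rewards are $1/2$.

Every algorithm earns $T/2$ in expectation. Consider the route whose label in every stage matches the signs of the block sums. Its expected reward exceeds $T/2$ by at least

$$\frac k2\sqrt{\lfloor T/k\rfloor/2}\ge\frac14\sqrt{kT}.$$

Since $k=\Theta(\ln d)$, this proves the lower bound. The final claim follows from $\ln n=\Theta(m\ln d)$. □

**Lemma 5.** *If $\mathcal R$ is closed and symmetric and $1\le k\le T$, then $V_k\le4V_T\sqrt{k/T}$.*

*Proof.* Subtract $1/2$ from all rewards. This leaves regret unchanged and makes the class invariant under negation. Rakhlin et al. (2010) prove that $V_k\le2\,\mathrm{Rad}_k$, where

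$$\mathrm{Rad}_k=\sup_{x_1,\dots,x_k}\ \mathbb E\Big[\max_a\sum_{i=1}^k\epsilon_i\,x_i(\epsilon_1,\dots,\epsilon_{i-1})[a]\Big].$$

Here the $\epsilon_i$ are independent fair signs, and each $x_i$ maps sign sequences into the class.

Fix such maps, and form $k$ blocks of $\lfloor T/k\rfloor$ rounds. In each round of block $i$, use the reward vector $x_i(\epsilon_1,\dots,\epsilon_{i-1})$ multiplied by a fresh fair sign. Let $S_i$ be the sum of the signs in the block, and let $\epsilon_i$ be the sign of $S_i$, with a fair coin if $S_i=0$. In any leftover rounds, use a fixed vector of the class multiplied by fresh fair signs.

Every strategy earns zero in expectation. The $\epsilon_i$ are independent fair signs, and they are independent of the $|S_i|$. Moreover $\mathbb E|S_i|\ge\frac12\sqrt{T/k}$. Jensen's inequality, conditional on the $\epsilon_i$, gives

$$V_T\ge\frac12\sqrt{T/k}\ \ \mathbb E\Big[\max_a\sum_{i=1}^k\epsilon_i\,x_i(\epsilon_1,\dots,\epsilon_{i-1})[a]\Big].$$

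Taking the supremum over the maps yields $V_T\ge\frac14\sqrt{T/k}\,V_k$. □
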